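# A CAUCHY SEQUENCE PROOF OF STRONG CONVERGENCE FOR INERTIAL PROJECTION-BASED SPLITTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Zhou and Qin proved that two inertial versions of Tseng's splitting method, one of hybrid type and one of shrinking type, converge strongly to the solution nearest to the starting point. We prove both theorems, under the original hypotheses, by one short argument. Monotonicity, applied to two iterates, shows that the sequence is Cauchy, and continuity identifies the limit. The proof uses no weak convergence, no demiclosedness lemma and no theorem on the maximality of a sum.

**Keywords.** Monotone inclusion, Tseng's method, hybrid projection, shrinking projection, Cauchy sequence.

**MSC.** 47H05, 47J25, 65K10.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the inclusion problem

$$\text{find } x\in H \text{ such that } 0\in Fx+Gx, \tag{1.1}$$

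where $F:H\to H$ is monotone and Lipschitz continuous and $G:H\to2^H$ is maximal monotone. The standard splitting method for (1.1) is due to Tseng [17].

> **Tseng (2000): Forward-Backward-Forward Method.**
> $$y_n=(I+\gamma_nG)^{-1}(x_n-\gamma_nFx_n),\qquad x_{n+1}=y_n-\gamma_n(Fy_n-Fx_n).$$

In general this method converges only weakly. Norm convergence can be forced by a device of Haugazeau [7], developed by Solodov and Svaiter [13], Bauschke and Combettes [3], and Nakajo and Takahashi [12]. At step $n$ one builds a half-space $C_n$ containing the solutions and proceeds as follows.

> **Haugazeau (1968): Hybrid Projection Step.**
> $$Q_n=\{u:\langle x_n-u,x_n-x_0\rangle\le0\},\qquad x_{n+1}=\mathcal P_{C_n\cap Q_n}x_0.$$

The shrinking method of Takahashi, Takeuchi and Kubota [15] projects onto $C_0\cap\dots\cap C_n$ instead. Chancelier [5] treated the two methods in a common framework.

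In 2020, Tan, Zhou and Qin [16] combined each of these methods with Tseng's step, inertia and an adaptive stepsize, and proved strong convergence. Their proof invokes the maximality of $F+G$ [4], deduces that every weak cluster point solves (1.1), and passes from weak to strong convergence by a lemma of Martinez-Yanes and Xu [10]. The later analyses of closely related methods by Combettes [6] and by Alves et al. [1] also go through weak cluster points.

A simpler route is known when the sets onto which one projects are nested: the iterates then form a Cauchy sequence. See Bauschke, Chen and Wang [2], and Su and Qin [14], who modified the hybrid method so that this argument applies. The argument needs $x_m\in Q_n$ for all $m>n$, whereas the hybrid step guarantees this only for $m=n+1$. For other iterations, weak compactness has been removed by proof mining; see Kohlenbach [9].

Our observation is that monotonicity can take the place of nestedness. The inequality defining $Q_n$ follows from $n$ linear inequalities produced by the earlier steps. By monotonicity, the late iterates satisfy each of these up to an error tending to zero, and this is all that the Cauchy argument needs. We have not found this argument in the literature. The estimates leading up to it are standard, and we prove them in full.

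Section 2 contains the elementary facts that we use. Section 3 proves Theorems 3.1 and 3.2 of [16]. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. Preliminaries

If $C\subset H$ is nonempty, closed and convex, each $x\in H$ has a unique nearest point $\mathcal P_Cx$ in $C$, and

$$\langle \mathcal P_Cx-u,\mathcal P_Cx-x\rangle\le0,\qquad\forall u\in C. \tag{2.1}$$

An operator $G:H\to2^H$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Gx$ and $b\in Gy$. A sum of monotone operators is clearly monotone. A monotone $G$ is *maximal* if no pair can be added to its graph without destroying monotonicity. Its graph is then norm closed, because the defining inequality passes to norm limits. Moreover, $(I+\gamma G)^{-1}$ is then single-valued and everywhere defined for $\gamma>0$ [11]; we need this only to write down the algorithms.

By an *affine function* we mean one of the form $u\mapsto\langle a,u\rangle+b$. The following lemma is a qualitative form of Hoffman's error bound [8].

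**Lemma 2.1.** *Let $g,h_0,\dots,h_{n-1}$ be affine functions such that $g(u)\le0$ whenever $h_k(u)\le0$ for all $k<n$. If $\{u_m\}$ is bounded and $\limsup_m h_k(u_m)\le0$ for all $k<n$, then $\limsup_m g(u_m)\le0$.*

*Proof.* Orthogonal projection onto the span of the $n+1$ gradients changes none of the function values, so we may assume that $\{u_m\}$ lies in this finite-dimensional space. Choose a subsequence along which $g(u_m)$ tends to its upper limit and $u_m$ tends to some $u$. Then $h_k(u)\le0$ for all $k<n$, so $\limsup_m g(u_m)=g(u)\le0$. ∎

## 3. Main Results

We work under the hypotheses of [16].

**(A1)** The set $\Omega=(F+G)^{-1}(0)$ is nonempty.

**(A2)** $G:H\to2^H$ is maximal monotone, and $F:H\to H$ is monotone and $L$-Lipschitz continuous with $L>0$.

### 3.1. The Inertial Hybrid Projection Algorithm

> **Algorithm 3.1 (IHPA, [16]).** Take $x_{-1}=x_0\in H$, $\gamma_0>0$, $\mu\in(0,1)$ and $\alpha_n\in[0,1)$. For $n\ge0$, compute
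> $$\begin{aligned}
> w_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
> y_n&=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\\
> z_n&=y_n-\gamma_n(Fy_n-Fw_n),\\
> \gamma_{n+1}&=\min\Big\{\gamma_n,\ \frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|}\Big\},
> \end{aligned}$$
> where $\gamma_{n+1}=\gamma_n$ if $Fw_n=Fy_n$. With $\theta_n=\mu\gamma_n/\gamma_{n+1}$, set
> $$\begin{aligned}
> C_n&=\{u\in H:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\theta_n^2)\|w_n-y_n\|^2\},\\
> Q_n&=\{u\in H:\langle x_n-u,x_n-x_0\rangle\le0\},\\
> x_{n+1}&=\mathcal P_{C_n\cap Q_n}x_0.
> \end{aligned}$$

To step $n$ we attach a vector and an affine function:

$$v_n=\frac{w_n-z_n}{\gamma_n}=\frac{w_n-y_n}{\gamma_n}-Fw_n+Fy_n,\qquad h_n(u)=\langle v_n,u-y_n\rangle .$$

The next lemma is Tseng's estimate [17], expressed through the separating half-space of [13].

**Lemma 3.1.** *We have $v_n\in(F+G)y_n$. The set $C_n$ is closed and convex, and $\Omega\subset\{h_n\le0\}\subset C_n$.*

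*Proof.* The definition of $y_n$ says that $v_n-Fy_n\in Gy_n$. Monotonicity of $F+G$ then gives $h_n\le0$ on $\Omega$. Expanding both squares about $y_n$, we get

$$\|z_n-u\|^2-\|w_n-u\|^2=\|z_n-y_n\|^2-\|w_n-y_n\|^2+2\gamma_nh_n(u).$$

Thus $C_n$ is defined by an affine inequality. It contains $\{h_n\le0\}$ because the stepsize rule gives $\|z_n-y_n\|=\gamma_n\|Fy_n-Fw_n\|\le\theta_n\|w_n-y_n\|$. ∎

**Theorem 3.1.** *Under (A1) and (A2), Algorithm 3.1 is well defined, and $\{x_n\}$ converges strongly to $q^*=\mathcal P_\Omega x_0$.*

*Proof.* Put $K_n=\{u: h_k(u)\le0\text{ for all }k<n\}$, with $K_0=H$. We argue in three steps.

*Step 1. The iterates exist, and for all $n\ge0$,*

$$\Omega\subset K_n\subset Q_n,\qquad x_{n+1}\in C_n\cap Q_n. \tag{3.1}$$

We have $K_0=Q_0=H$. Suppose that $x_0,\dots,x_n$ exist and $\Omega\subset K_n\subset Q_n$. Lemma 3.1 gives $\emptyset\ne\Omega\subset K_{n+1}\subset C_n\cap Q_n$. Hence $x_{n+1}$ exists, and $C_n\cap Q_n\subset Q_{n+1}$ by (2.1). This completes the induction.

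*Step 2. We have $y_n-x_n\to0$ and $v_n\to0$.*

Put $r_n=\|x_n-x_0\|^2$. Then $Q_n=\{g_n\le0\}$ for the affine function

$$g_n(u)=2\langle x_n-u,x_n-x_0\rangle=\|u-x_n\|^2+r_n-\|u-x_0\|^2. \tag{3.2}$$

By (3.1), $g_n$ is nonpositive at each $p\in\Omega$ and at $x_{n+1}$, so

$$r_n\le\|p-x_0\|^2,\qquad\|x_{n+1}-x_n\|^2\le r_{n+1}-r_n.$$

Therefore $r_n$ increases to a finite limit $r$, and $x_{n+1}-x_n\to0$. Hence also $w_n-x_n\to0$. Since $x_{n+1}\in C_n$,

$$(1-\theta_n^2)\|w_n-y_n\|^2\le\|w_n-x_{n+1}\|^2\to0.$$

The stepsizes are nonincreasing and at least $\min\{\gamma_0,\mu/L\}$, so they have a positive limit and $\theta_n\to\mu<1$. It follows that $w_n-y_n\to0$. Thus $y_n-x_n\to0$ and $\|v_n\|\le(\gamma_n^{-1}+L)\|w_n-y_n\|\to0$.

*Step 3. The sequence $\{y_m\}$ is Cauchy, and its limit is $\mathcal P_\Omega x_0$.*

By Step 2, $\|y_m-x_0\|^2\to r$; in particular, $\{y_m\}$ is bounded. For each fixed $k$, monotonicity of $F+G$ gives

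$$h_k(y_m)=\langle v_k,y_m-y_k\rangle\le\langle v_m,y_m-y_k\rangle\to0\qquad(m\to\infty). \tag{3.3}$$

Since $K_n\subset Q_n$, Lemma 2.1 yields $\limsup_m g_n(y_m)\le0$ for every $n$. By (3.2), this reads

$$\limsup_{m\to\infty}\|y_m-x_n\|^2\le r-r_n.$$

Given $\varepsilon>0$, choose $n$ with $r-r_n<\varepsilon^2$. Then all but finitely many $y_m$ lie within $\varepsilon$ of $x_n$. So $\{y_m\}$ is Cauchy, and $\{x_m\}$ and $\{y_m\}$ have a common limit $q^*$.

As $F$ is continuous and the graph of $G$ is closed, $v_m-Fy_m\in Gy_m$ gives $-Fq^*\in Gq^*$. Thus $q^*\in\Omega$. Finally, for $p\in\Omega$, letting $n\to\infty$ in $g_n(p)\le0$ gives

$$\|p-q^*\|^2+\|q^*-x_0\|^2\le\|p-x_0\|^2.$$

Hence $q^*$ is the unique point of $\Omega$ nearest to $x_0$. ∎

### 3.2. The Inertial Shrinking Projection Algorithm

> **Algorithm 3.2 (ISPA, [16]).** Take the same input and $D_0=H$. For $n\ge0$, define $w_n,y_n,z_n,\gamma_{n+1}$ and $C_n$ as in Algorithm 3.1, and set
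> $$D_{n+1}=D_n\cap C_n,\qquad x_{n+1}=\mathcal P_{D_{n+1}}x_0.$$

Our $D_n$ is the set called $C_n$ in Algorithm 3.2 of [16].

**Theorem 3.2.** *Under (A1) and (A2), Algorithm 3.2 is well defined, and $\{x_n\}$ converges strongly to $q^*=\mathcal P_\Omega x_0$.*

*Proof.* Define $K_n$ and $Q_n$ as before. By Lemma 3.1 and induction, $D_n$ is closed and convex and $\Omega\subset K_n\subset D_n$. So $x_n=\mathcal P_{D_n}x_0$ exists, and $D_n\subset Q_n$ by (2.1). Since $x_{n+1}\in C_n\cap D_n$, we obtain (3.1). Steps 2 and 3 used the projection rule only through (3.1), so they apply unchanged. ∎

**Remark 3.1.** Both proofs work for any bounded real sequence $\{\alpha_n\}$; compare [1], where bounded nonnegative inertial parameters are allowed. Maximality of $G$ was used only for the existence of $y_n$ and for the norm closedness of the graph.

## 4. Comparison with Earlier Proofs

The proofs in [1, 16] identify weak cluster points as solutions first and obtain convergence afterwards. We reverse this order. The table shows what becomes of each tool used in [16].

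| Tool in [16] | In the present proof |
|---|---|
| Maximality of $F+G$ ([16, Lemma 2.2]) | Monotonicity suffices |
| Weak cluster points are solutions ([16, Lemma 3.2]) | A norm limit in $v_m-Fy_m\in Gy_m$ |
| Weak-to-strong lemma ([16, Lemma 2.4]) | Not needed |
| Weak sequential compactness | Bolzano–Weierstrass in finite dimensions |
| Closedness and convexity of $\Omega$, to define $\mathcal P_\Omega x_0$ | Not needed; the nearest point is constructed |

Two changes make the reversal possible. The usual induction in Step 1 is run with the polyhedron $K_n$ in place of $\Omega$. In (3.3), monotonicity is applied to two iterates, and not only to an iterate and a solution.

**Remark 4.1.** The Cauchy argument of [2, 14] does not carry over to the hybrid step without an input such as (3.3). In $\mathbb C=\mathbb R^2$, take $x_0=0$, $x_1=1$ and $x_{n+1}=(1+i/n)x_n$ for $n\ge1$. Then $x_{n+1}\in Q_n$ for all $n$, and the sequence is bounded because $\prod(1+n^{-2})<\infty$. Yet it circles the origin forever with $|x_n|\ge1$ for $n\ge1$, because $\sum\arctan(1/n)=\infty$.

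**Remark 4.2.** A reader who prefers weak compactness may use it instead of Lemma 2.1. Let $q$ be any weak cluster point of $\{y_m\}$. Then $\|q-x_0\|^2\le r$, and (3.3) gives $q\in K_n\subset Q_n$ for every $n$. By (3.2), $\|q-x_n\|^2\le r-r_n\to0$. The other four tools in the table remain unnecessary.

## 5. Conclusion

The half-spaces $Q_n$ of the hybrid method need not be nested, but monotonicity forces the iterates to satisfy each of their defining inequalities in the limit. The elementary Cauchy argument known for nested sets therefore applies, and it proves both convergence theorems of Tan, Zhou and Qin with no change to the algorithms or the hypotheses.
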